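\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\md}{\bar d}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Exact Price of Loss-Dependent Delay in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the additive regret caused by loss-dependent delays in stochastic linear bandits with $K$ arms, dimension $n$ and horizon $T$. (1) For \emph{stochastic delays} of mean at most $\md$, we give an algorithm with regret $O(\sqrt{nT\log(KT)}+\md\sqrt n\log\log n)$. The previous penalty, due to Schlisselberg, Zhang and Mansour, was $\md\sqrt n\log T+n^{3/2}\log^2T\log\log n$. Ours does not depend on the horizon, and we prove that the coefficient $\sqrt n\log\log n$ is optimal up to a constant. (2) For \emph{adversarial delays} chosen after the loss is seen, a model that those authors left open, we obtain regret $O(n\sqrt{T\log T}+\sigma\sqrt n\log(2+T/(\sigma\sqrt n)))$, where $\sigma$ bounds the number of missing observations. For horizons polynomial in $n$, this penalty is also optimal up to a constant. Neither algorithm needs to know the delay parameter.
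\end{abstract}

\section{Introduction}

A learner that acts repeatedly seldom sees the result of one action before it must choose the next. The waiting time is often tied to the result itself: a treatment may fail within days, while its success takes months to confirm. The observations at hand are then a biased sample, and the learner has to keep acting until the bias fades.

In stochastic multi-armed bandits (MAB), Joulani et al.~\cite{JGS} showed that delays independent of the losses add a term to the regret. Lancewicki et al.~\cite{LSKM} sharpened this term. They also handled loss-dependent delays, by filling in each missing loss with its two extreme values.

For linear bandits in dimension $n$, Howson et al.~\cite{HPF} obtained an additive term of order $n^{3/2}$ times the mean delay. Schlisselberg, Zhang and Mansour~\cite{SZM} removed the dimension from this term for loss-independent delays, and found that it cannot be removed for loss-dependent ones. When all mean delays are at most $\md$, they proved the bound
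\begin{equation}\label{eq:old}
O\Big(\sqrt{nT\log(KT)}+n^{3/2}\log^2T\log\log n+\md\sqrt n\log T\Big)
\end{equation}
and a lower bound of $\Omega(\md\sqrt n/\log(\md n))$.\footnote{Their construction in fact yields $\Omega(\md\sqrt{n/\log(\md n)})$, and we compare with this stronger form.} To our knowledge these are the best bounds available. They also posed the case of adversarial loss-dependent delays as an open problem. This paper answers the following question for both models.

\smallskip
\centerline{\emph{What exactly does loss-dependent delay cost, and must the cost grow with the horizon?}}
\smallskip

\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Stochastic delays.} We achieve regret $O(\sqrt{nT\log(KT)}+\md\sqrt n\log\log n)$ for all $n,K,T$ and $\md$ (Theorem~\ref{thm:upper}). The factor $\log\log n$ is necessary, even if the first term is inflated by any polylogarithmic factor (Corollary~\ref{cor:lower}). We also locate the horizons at which this factor appears. For example, it drops to a constant when $T\log(KT)\le\md^{\,1.99}$.
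\item \textbf{Adversarial delays.} Suppose that an adversary sees each loss before choosing its delay, and keeps at most $\sigma$ observations missing at a time. We obtain the penalty $\sigma\sqrt n\log(2+T/(\sigma\sqrt n))$, together with a matching lower bound (Theorems~\ref{thm:advupper} and~\ref{thm:advlower}).
\end{itemize}

The two models differ because a bound on the mean delay must be shared among all time scales, whereas the adversary can reuse its budget at each of them. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{\textbf{Penalties for loss-dependent delay}, up to constants. The upper bounds are added to $\sqrt{nT\log(KT)}$ in the stochastic model and to $n\sqrt{T\log T}$ in the adversarial one. Our lower bounds use horizons polynomial in $n$.}\label{tab}
\smallskip
\begin{tabular}{llcc}
\multicolumn{2}{c}{\textbf{Delay model}}&\textbf{Prior}~\cite{SZM}&\textbf{This work}\\
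\midrule
Stochastic&upper&$\md\sqrt n\log T+n^{3/2}\log^2T\log\log n$&$\md\sqrt n\log\log n$\\
&lower&$\md\sqrt{n/\log(\md n)}$&$\md\sqrt n\log\log n$\\
\midrule
Adversarial&upper and lower&open&$\sigma\sqrt n\log(2+T/(\sigma\sqrt n))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

\textbf{Delayed and biased feedback.} Han~\cite{Han} studies MAB with reward-dependent delays in terms of the delay quantiles of the suboptimal arms. That work includes a lower bound that adds up regret over disjoint time scales, as ours do, but it has no linear structure and no constraint on the means of the delays. The amplification of bias by $\sqrt n$ is familiar from misspecified linear bandits~\cite{LSW}. An adversary that sees the action and may \emph{alter} losses can force regret of order $n$ per unit of budget~\cite{BLKS,LTWW}. Our adversary is less costly because the learner sees which observations are missing.

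\textbf{Techniques.} Our phase structure, and the device of hiding a small mean inside a rare long delay, come from~\cite{SZM}. Doubly exponential schedules are standard in batched bandits~\cite{CDS,PRCS,GHRZ}. The fact that a pessimistic choice pays only for the uncertainty of the optimal action is a basic principle of offline learning~\cite{JYW}. Our designs combine volumetric spanners~\cite{HK,BMV} with Barvinok's tensor power argument~\cite{Bar}. Our hard instances use graphs of polynomials, as in~\cite{NW,DeV}.

\section{Preliminaries}

\paragraph{Learning model.} We use the model of~\cite{SZM}. The learner knows $T\ge2$ and a set $\A\subset\rr^n$ of $K\ge2$ arms. By padding with zero coordinates we may assume $n\ge16$. In round $t$ the learner plays $a_t\in\A$. This produces a loss $\ell_t\in[-1,1]$ with mean $\mu(a_t)=\ip{a_t,\theta^\star}$, where $\theta^\star$ is unknown, and an integer delay $d_t\ge0$. The pair $(t,\ell_t)$ is revealed at the end of round $t+d_t$, and until then the pull is \emph{pending}. Let $a^\star$ minimize $\mu$, and let $\Delta(a)=\mu(a)-\mu(a^\star)\le2$ be the \emph{gap} of $a$. The regret is $\R_T=\E\sum_{t\le T}\Delta(a_t)$.

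\paragraph{Delay model.} We consider two models.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Stochastic.} Each pull of $a$ draws the pair (loss, delay) afresh from an unknown joint distribution that depends on $a$. The delay $d(a)$ satisfies $\E[d(a)]\le\md$ for every $a$.
\item \textbf{Adversarial.} Each pull of $a$ draws the loss afresh from an unknown distribution that depends on $a$. A possibly randomized adversary then picks $d_t$, knowing $\theta^\star$, $a_t$, $\ell_t$ and the past. Almost surely, at most $\sigma\ge1$ pulls are pending at the start of any round.
\end{itemize}

\paragraph{Additional notation.} We put $\Lambda=2\log(KT)$, $\kappa(k)=2\sqrt{1+n/k}$, and
\[
\Phi(z)=\log\Big(2+\frac{\log T}{\log(2+z)}\Big)\qquad(z\ge0).
\]
This function decreases from order $\log\log T$ at $z=0$ to a constant at $z=T^{\Omega(1)}$. Implied constants are absolute unless a subscript says otherwise.

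\paragraph{Designs and elimination.} We estimate each arm by a weighted sum of losses. The $\ell_2$ norm of the weights controls the noise, and the $\ell_1$ norm controls the effect of missing losses. The following lemmas are proved in Appendix~\ref{app:general}.

\begin{lemma}[Spanner; see \cite{HK,BMV}]\label{lem:spanner}
Every finite nonempty set in a space of dimension at most $D$ contains a list $x_1,\dots,x_{2D}$, with repetitions allowed, such that each of its elements equals $\sum_iu_ix_i$ for some $u$ with $\|u\|_2\le1$.
\end{lemma}

\begin{lemma}[Design]\label{lem:design}
For every nonempty $\B\subseteq\A$, integer $k\ge1$ and $\eps\in(0,1]$, there are a list $b_1,\dots,b_N\in\B$ with $N\le12n^{2k-1}\Lambda/\eps^2$ and weights $w(a)\in\rr^N$ such that, for all $a\in\B$,
\[
a=\sum_iw_i(a)b_i,\qquad\|w(a)\|_1\le\kappa(k),\qquad\|w(a)\|_2^2\le\frac{\eps^2}{2\Lambda}.
\]
\end{lemma}

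We call this list the \emph{$(k,\eps)$-design} of $\B$. Given estimates $\hat\mu$ and radii $\beta$ on $\B$, the \emph{leader} is an arm $\hat a$ that minimizes $\hat\mu+\beta$. The \emph{survivors} are the arms $a$ with $\hat\mu(a)-\beta(a)\le\hat\mu(\hat a)+\beta(\hat a)$.

\begin{lemma}[Elimination]\label{lem:elim}
Suppose that $|\hat\mu-\mu|\le\beta$ on $\B$, and let $a^\circ$ minimize $\mu$ on $\B$. Then $a^\circ$ survives, and $\mu(\hat a)-\mu(a^\circ)\le2\beta(a^\circ)$. Every survivor $a$ has $\mu(a)-\mu(a^\circ)\le2\beta(a)+2\beta(a^\circ)$.
\end{lemma}

\begin{lemma}[Net]\label{lem:net}
For every nonempty $\B\subseteq\A$ and $\rho\ge3$ there is a set $\mathrm{Net}(\B,\rho)\subseteq\B$ of size at most $\rho^{2n}$, not depending on $\theta^\star$, with the following property. If $a^\star\in\B$ and all gaps in $\B$ are at most $\Gamma$, then the net contains an arm of gap at most $\Gamma/\rho$.
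\end{lemma}

\section{Loss-Dependent Stochastic Delay}\label{sec:stoch}

\subsection{Upper Bound}\label{sec:upper}

The bound~\eqref{eq:old} arises from $\log T$ phases, each of which halves the error and spends $\md\sqrt n$ on waiting. Algorithm~\ref{alg:main} departs from that scheme in three ways.

The first change concerns what is played while waiting. After playing a design $b_1,\dots,b_N$ with losses $\ell_1,\dots,\ell_N$, let $P$ be the set of indices that are currently pending, and put
\begin{equation}\label{eq:est}
\hat\mu(a)=\sum_{i\notin P}w_i(a)\ell_i,\qquad B(a)=\sum_{i\in P}|w_i(a)|.
\end{equation}
In each waiting round we play the current leader. Its gap is controlled by $B(a^\star)$ alone, and the sum of $B(a^\star)$ over the \emph{whole} wait is at most $\sum_i|w_i(a^\star)|d_i$. A phase therefore spends $O(\md\sqrt n)$ on waiting, however much accuracy it gains. This allows the much faster schedule
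\[
\rho_0=\sqrt{\frac T{n\Lambda}},\qquad\rho_m=\rho_{m-1}^{2/3},\qquad\eps_m=\frac{\rho_m}{\rho_0}.
\]
We assume $\rho_0>3$, since otherwise every algorithm has $\R_T\le2T\le6\sqrt{nT\Lambda}$.

The second change uses the fact that early phases can afford many more samples than they need. We spend them on designs with smaller $\ell_1$ norm, of order
\[
k_m=1+\Big\lfloor\frac{\log\rho_m}{8\log n}\Big\rfloor.
\]

The third change is to stop after phase $M$, the first $m\ge1$ with $\rho_m\le3$ or $\rho_m^{2n+1}\le\rho_0$. Thus
\begin{equation}\label{eq:M}
M\le1+\log_{3/2}(2n+1)\le n\le T,\qquad\rho_M>3^{2/3}>2.
\end{equation}
At that point, either every active arm is good enough, or the active set has a net so small that we can afford to measure the delays of each of its arms.

\begin{algorithm}[t]
\caption{Phased Elimination with Pessimistic Waiting}\label{alg:main}
\begin{algorithmic}[1]
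\State $\A_1\gets\A$
\For{$m=1,\dots,M$}
\State Play the $(k_m,\eps_m)$-design of $\A_m$, and keep $\hat\mu$ and $B$ in~\eqref{eq:est} up to date
\While{$\max_{a\in\A_m}B(a)>2\eps_m$}
\State Play the leader of $\A_m$ for estimates $\hat\mu$ and radii $B+\eps_m$
\EndWhile
\State $\A_{m+1}\gets$ the survivors of $\A_m$ for estimates $\hat\mu$ and radii $B+\eps_m$
\EndFor
\If{$\rho_M\le3$}
\State Play any arm of $\A_{M+1}$ in all remaining rounds
\Else
\State Run Algorithm~\ref{alg:few} on $\mathrm{Net}(\A_{M+1},\rho_M)$
\EndIf
\end{algorithmic}
\end{algorithm}

The next two lemmas bound the cost of the phases and of the final step.

\begin{lemma}\label{lem:phase}
There is an event $\mathcal E$ of probability at least $1-4/T$ on which, for all $m\le M$, the set $\A_{m+1}$ contains $a^\star$ and has all gaps at most $12\eps_m$. The sum $X_m$ of the gaps played in phase $m$ satisfies
\[
\E[X_m\one_{\mathcal E}]\le144\rho_m^{-1/4}\sqrt{nT\Lambda}+4\kappa(k_m)\md.
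\]
\end{lemma}

\begin{lemma}\label{lem:few}
Let $T\ge n\Lambda$ and $\N\subseteq\A$. Let $a^\circ$ be a best arm of $\N$, and let $\Gamma=\max_{a\in\N}\mu(a)-\mu(a^\circ)$. Over $T$ rounds, the regret of Algorithm~\ref{alg:few} (Appendix~\ref{app:upper}) against $a^\circ$ is
\[
O\Big(\sqrt{nT\Lambda}+\sqrt n\,\E[d(a^\circ)]+|\N|\,\Gamma\sqrt{T\Lambda}\Big).
\]
\end{lemma}

Only $O(\log\log n)$ phases have $k_m=1$, and all the others together spend $O(\md\sqrt n)$ on waiting. This gives our main result. The proofs are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Under loss-dependent stochastic delays, Algorithm~\ref{alg:main} satisfies
\[
\R_T=O\Big(\sqrt{nT\log(KT)}+\md\sqrt n\,\min\Big\{\log\log n,\ \Phi\Big(\frac{\md^{\,2}}{T\Lambda}\Big)\Big\}\Big).
\]
\end{theorem}

Since $\Phi=O(\log T)$, this bound is never worse than~\eqref{eq:old}.

\subsection{Lower Bound}\label{sec:lower}

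The delay term in Theorem~\ref{thm:upper} is absorbed by the first term if $\md<\sqrt T$, and it is at least of order $T$ if $\md>T/\sqrt n$. For polynomial horizons, we show that it is tight on the whole range in between.

\begin{theorem}\label{thm:lower}
Fix an integer $c\ge2$. Let $n\ge n_0(c)$, $n^2\le T\le n^c$ and $\sqrt T\le\md\le T/\sqrt n$. There are an action set with $\Lambda\le\log^2T$ and a distribution over instances with all mean delays at most $\md$, under which every algorithm has expected regret
\[
\Omega_c\big(\md\sqrt n\;\Phi(\md^{\,2}/T)\big).
\]
\end{theorem}

The arguments of $\Phi$ in the two theorems differ by a factor $\Lambda\le\log^2T$. This changes $\Phi$ only by a constant factor (Lemma~\ref{lem:phi}).

\begin{corollary}\label{cor:lower}
Let $C$ be a constant. If an algorithm satisfies $\R_T\le C(\sqrt{nT}+n^C)\log^C(KT)+\psi(n)\md$ on all instances, then $\psi(n)=\Omega_C(\sqrt n\log\log n)$ as $n\to\infty$.
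\end{corollary}

The construction in~\cite{SZM} hides one vector among many nearly orthogonal ones. We hide $L$ vectors, at decreasing scales $\eps_1,\dots,\eps_L$. Giving each vector its own $n/L$ coordinates would lose a factor $\sqrt L$, so all levels must share the same coordinates. The next lemma arranges this. For $L$-tuples $g$ and $f$, the \emph{depth} of $g$ relative to $f$ is the first index $j$ with $g_j\ne f_j$, or $L+1$ if $g=f$.

\begin{lemma}\label{lem:tree}
Fix an integer $c\ge2$, and let $n\ge n_0(c)$ and $T\le n^c$. There is $q\in[8/\sqrt n,(4c+8)/\sqrt n]$ for which the following holds. Let $1\le L\le\log T$, and let $\eps_1,\dots,\eps_L>0$ satisfy $\eps_1\le1/16$ and $\eps_{i+1}\le\eps_i/4$. Then there are sets $\F_i$ with $8LT\le|\F_i|\le n^{c+2}$, distinct arms $a_g\in\rr^n$ and parameters $\theta_f\in\rr^n$ indexed by $\F=\F_1\times\dots\times\F_L$, and numbers $h_i=h_i(g,f)\ge0$, such that:
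\begin{enumerate}[label=(\alph*),nosep]
\item $\ip{a_g,\theta_f}=-\sum_ih_i\ge-1/4$, and $h_i$ depends on $f$ only through $f_1,\dots,f_i$;
\item if $g$ has depth $j\le i$ and $g_i\ne f_i$, then $h_i\le2q\,2^{i-j}\eps_i$;
\item if $g$ has depth $j\le L$, then $\ip{a_g-a_f,\theta_f}\ge\eps_j/2$.
\end{enumerate}
\end{lemma}

Here is the idea of the proof, which is given in Appendix~\ref{app:lower}. An arm of depth $j$ uses its whole mean delay to conceal $h_j$ for about $\md/(q\eps_j)$ rounds. Waiting for this information costs about $\md/q$ at every level. The arm has no delay left to conceal $h_{j+1}$, which leaks through its immediate feedback. By (b), detecting the leak takes about $(q\eps_{j+1})^{-2}$ pulls, each of gap about $\eps_j$. If $\eps_{j+1}^2/\eps_j$ is small enough, this costs more than waiting at all the levels, and that condition leaves room for $\Omega(\Phi(\md^{\,2}/T))$ levels.

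\section{Loss-Dependent Adversarial Delay}\label{sec:adv}

\subsection{Upper Bound}

An adversary can withhold $\sigma$ observations forever, so waiting for a fixed sample no longer works. Algorithm~\ref{alg:adv} instead dilutes the missing observations by further pulls, in the spirit of the replay step that~\cite{SZM} uses for loss-independent delays. Each of the $2n$ positions of a spanner is a \emph{slot}. A slot is pulled until the fraction of its pulls that are pending is small. A single threshold for all slots would lose a factor $\log n$ through a harmonic sum. We avoid this by relaxing the threshold as slots close, which is possible because only the Euclidean norm of the pending fractions matters.

\begin{algorithm}[ht]
\caption{Phased Elimination with Adversarial Loss-Dependent Delay}\label{alg:adv}
\begin{algorithmic}[1]
\State $\A_1\gets\A$
\For{$m=1,2,\dots$}
\State Set $\eps_m=2^{-m}$, $J_m=\lceil16n\log T/\eps_m^2\rceil$, and $\gamma_k=\eps_m(2nk)^{-1/4}$ for $1\le k\le2n$
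\State Take a spanner $b_1,\dots,b_{2n}$ of $\A_m$ with coefficients $u(a)$, and open all $2n$ slots
\For{sweeps $s=1,2,\dots$, until no slot is open}
\State Play $b_i$ once for each open slot $i$
\While{$s\ge J_m$ and, with $k$ slots now open, an open slot $i$ has at most $\gamma_ks$ pending pulls}
\State Close $i$, and let $y_i$ be the sum of its observed losses divided by $s$
\EndWhile
\EndFor
\State $\A_{m+1}\gets$ the survivors of $\A_m$ for estimates $\sum_iu_i(a)y_i$ and radii $3\eps_m$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:advupper}
Under loss-dependent adversarial delays, Algorithm~\ref{alg:adv} satisfies
\[
\R_T=O\Big(n\sqrt{T\log T}+\sigma\sqrt n\,\log\Big(2+\frac T{\sigma\sqrt n}\Big)\Big).
\]
\end{theorem}

\subsection{Lower Bound}

On the action set of Lemma~\ref{lem:tree}, the adversary can conceal all deeper levels at once. Nothing leaks while its budget lasts, so the scales $\eps_i$ need only decrease geometrically.

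\begin{theorem}\label{thm:advlower}
Fix an integer $c\ge2$. Let $n\ge n_0(c)$, $T\le n^c$ and $1\le\sigma\le T/\sqrt n$. There is a distribution over instances and adversaries, with at most $\sigma$ pulls pending at a time, under which every algorithm has expected regret $\Omega_c\big(\sigma\sqrt n\log(2+T/(\sigma\sqrt n))\big)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:adv}. For example, at $T=n^4$ and $\sigma=n^3$ they show that the minimax regret is $\Theta(\sigma\sqrt n\log T)$.

\section{Discussion}

The worst-case price of loss-dependent stochastic delay is $\Theta(\md\sqrt n\log\log n)$, with no dependence on the horizon, while adversarial delay can force a factor $\log T$. Several questions remain. We do not know whether the first term of Theorem~\ref{thm:advupper} can be reduced to $\sqrt{nT\log(KT)}$ for small action sets. Our lower bounds concern horizons polynomial in $n$. This suffices to identify the best coefficient of $\md$, but it does not give the minimax regret at every longer horizon. Finally, we have not tried to make the algorithms computationally efficient.

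\appendix

\section{General Design and Elimination Lemmas}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:spanner}]
We recall the exchange argument used in~\cite{BMV}. Work in the span of the set, of dimension $D'\le D$; the case $D'=0$ is trivial. Choose the list to maximize $\det V$, where $V=\sum_ix_ix_i^\top$. For an element $x$, put $u_i=x_i^\top V^{-1}x$, $\tau=x^\top V^{-1}x$ and $\tau_i=x_i^\top V^{-1}x_i$. Then $x=\sum_iu_ix_i$, $\|u\|_2^2=\tau$ and $\sum_i\tau_i=D'$. By maximality,
\[
1\ge\frac{\det(V-x_ix_i^\top+xx^\top)}{\det V}=(1-\tau_i)(1+\tau)+u_i^2.
\]
Summing over $i$ gives $2D\ge(2D-D')(1+\tau)+\tau$. Hence $\tau\le D'/(2D-D'+1)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $J=\lceil2\Lambda/\eps^2\rceil\le3\Lambda/\eps^2$. For $k=1$, repeat each entry of a spanner of $\B$ exactly $J$ times, and split its coefficient equally among the copies. Then $N=2nJ$, $\|w(a)\|_1\le\sqrt{2n}$ and $\|w(a)\|_2^2\le1/J$.

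For $k\ge2$ we follow~\cite{Bar}. The tensors $a^{\otimes k}$ lie in a space of dimension
\[
D=\binom{n+k-1}k\le\min\{n,\ e(1+n/k)\}^k.
\]
Take a spanner $x_1^{\otimes k},\dots,x_{2D}^{\otimes k}$ of $\{a^{\otimes k}:a\in\B\}$, with $x_i\in\B$. For $a\in\B$ and $y\in\rr^n$ we have $\ip{a,y}^k=\sum_iu_i\ip{x_i,y}^k$ with $\|u\|_1\le\sqrt{2D}$. Therefore
\[
|\ip{a,y}|\le\kappa_0\max_i|\ip{x_i,y}|,\qquad\kappa_0=(2D)^{1/(2k)}.
\]
By the separation theorem, $a\in\kappa_0\,\mathrm{conv}\{\pm x_i\}$. That is, $a=\sum_iv_ix_i$ with $\|v\|_1\le\kappa_0$. Since $\kappa_0^2\le\sqrt2\min\{n,e(1+n/k)\}$, we have $\kappa_0\le\kappa(k)$ and $\kappa_0^2\le2n$. Repeat each $x_i$ exactly $2nJ$ times and split $v_i$ equally. Then $\|w(a)\|_2^2\le\kappa_0^2/(2nJ)\le1/J$, and $N\le12n^{k+1}\Lambda/\eps^2\le12n^{2k-1}\Lambda/\eps^2$.
\end{proof}

We will use Hoeffding's inequality in the following form. If the $Y_i\in[-1,1]$ are independent and $\|w\|_2^2\le\eps^2/(2\Lambda)$, then
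\begin{equation}\label{eq:hoeff}
\Pr\Big[\Big|\sum_iw_i(Y_i-\E Y_i)\Big|>\eps\Big]\le2e^{-\Lambda}=\frac2{(KT)^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Put $U=\hat\mu(\hat a)+\beta(\hat a)$. The first two claims follow from
\[
\hat\mu(a^\circ)-\beta(a^\circ)\le\mu(a^\circ)\le\mu(\hat a)\le U\le\hat\mu(a^\circ)+\beta(a^\circ)\le\mu(a^\circ)+2\beta(a^\circ).
\]
A survivor $a$ has $\mu(a)\le U+2\beta(a)$, which gives the third.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
The set $C=\mathrm{conv}(\B-\B)$ is the unit ball of a norm on its span. Let the net be a maximal subset of $\B$ whose pairwise distances in this norm exceed $1/\rho$. The balls of radius $1/(2\rho)$ around its points are disjoint and lie in a ball of radius $1+1/(2\rho)$. Comparing volumes bounds its size by $(1+2\rho)^n\le\rho^{2n}$. Under the hypothesis, $|\ip{x,\theta^\star}|\le\Gamma$ on $C$, and some net point lies in $a^\star+C/\rho$.
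\end{proof}

\section{Omitted Details in Section~\ref{sec:stoch}}

\subsection{Omitted Details in Section~\ref{sec:upper}}\label{app:upper}

Gaps are nonnegative, so in the analysis we may let an algorithm continue past round $T$.

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Condition on everything before phase $m$. The design is then fixed, and its pairs $(\ell_i,d_i)$ are independent. Write $\kappa=\kappa(k_m)$ and $s_m=\lfloor\kappa\md/\eps_m\rfloor+1$. Let $\mathcal E$ be the event that, for all $m\le M$ and $a\in\A_m$,
\begin{equation}\label{eq:good}
\Big|\sum_iw_i(a)\ell_i-\mu(a)\Big|\le\eps_m\qquad\text{and}\qquad\sum_i|w_i(a)|\one\{d_i\ge s_m\}\le2\eps_m.
\end{equation}
The first sum has mean $\mu(a)$. By Markov's inequality, the second has mean at most $\kappa\md/s_m\le\eps_m$. So \eqref{eq:hoeff}, \eqref{eq:M} and a union bound give $\Pr[\mathcal E]\ge1-4/T$.

Assume $\mathcal E$. Throughout the wait, $|\hat\mu(a)-\mu(a)|\le B(a)+\eps_m$ for all $a\in\A_m$, and at its end these radii are at most $3\eps_m$. Lemma~\ref{lem:elim} and induction show that $a^\star\in\A_{m+1}$ and that all gaps in $\A_{m+1}$ are at most $12\eps_m$. This also holds for $m=0$, since $\eps_0=1$.

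\emph{Cost of the design.} We have $n^{2k_m-2}\le\rho_m^{1/4}$, so the design has at most $12T\rho_m^{-7/4}$ pulls. Each has gap at most $12\eps_{m-1}=12\rho_m^{3/2}/\rho_0$. Since $T/\rho_0=\sqrt{nT\Lambda}$, together they cost at most $144\rho_m^{-1/4}\sqrt{nT\Lambda}$.

\emph{Cost of waiting.} A design pull that is pending at the start of the $s$-th round after the design has $d_i\ge s$. At that time, therefore, $B(a)\le\sum_i|w_i(a)|\one\{d_i\ge s\}$. By~\eqref{eq:good}, there are at most $s_m-1\le\kappa\md/\eps_m$ waiting rounds. By Lemma~\ref{lem:elim}, each costs at most $2B(a^\star)+2\eps_m$. Their total cost is thus at most
\[
2\sum_i|w_i(a^\star)|\,d_i+2\kappa\md.
\]
Set $w(a^\star)=0$ if $a^\star\notin\A_m$. The last expression is then nonnegative whether or not $\mathcal E$ holds, and its expectation is at most $4\kappa\md$.
\end{proof}

We turn to the final step, Algorithm~\ref{alg:few}. It assigns each arm an accuracy $\omega$ that reflects the tail of that arm's own delay. The arm is then estimated using only arms of the same accuracy, so slow arms cannot spoil the estimate of the best arm.

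\begin{algorithm}[ht]
\caption{Elimination with Measured Delays on a Set $\N$}\label{alg:few}
\begin{algorithmic}[1]
\State Let $J=\lceil\sqrt{2T\Lambda}\rceil$ and $t_j=2^j\lceil n\Lambda\rceil$ for $j\ge0$
\State Play each arm of $\N$ exactly $J$ times (its \emph{probes}), and then any arm of $\N$ for $t_0$ rounds
\State Set $\N_0=\N$, $\hat\mu_0\equiv0$ and $\omega_0\equiv1$
\For{epochs $j=1,2,\dots$}
\State Let $\hat a_j$ and $\N_j$ be the leader and survivors of $\N_{j-1}$ for estimates $\hat\mu_{j-1}$ and radii $13\omega_{j-1}$
\State Let $\hat p_j(a)$ be the fraction of the probes of $a$ whose delay exceeds $t_{j-1}$
\State For $a\in\N_j$, let $\omega_j(a)$ be the least element of $\{1,\frac12,\frac14,\dots\}$ that is at least
\Statex \hfil$\min\big\{1,\ \max\{\omega_{j-1}(a)/4,\ \sqrt n\,\hat p_j(a),\ \sqrt{n\Lambda/t_j}\}\big\}$\hfil
\State For each value $\omega<1$ taken by $\omega_j$, play the $(1,\omega)$-design of the class $\{a\in\N_j:\omega_j(a)=\omega\}$
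\State Play $\hat a_j$ for $t_j$ rounds
\State Set $\hat\mu_j(a)=\sum_iw_i(a)\ell_i\one\{d_i\le t_j\}$ using the design of the class of $a$, or $\hat\mu_j(a)=0$ if $\omega_j(a)=1$
\EndFor
\end{algorithmic}
\end{algorithm}

Both $\hat p_j$ and $\hat\mu_j$ are known when they are needed. Indeed, at least $t_{j-1}$ rounds separate the probes from epoch $j$, and $t_j$ rounds follow the designs of that epoch.

\begin{proof}[Proof of Lemma~\ref{lem:few}]
The probes cost at most $|\N|\Gamma J$, and the next $t_0$ rounds cost at most $2t_0=O(\sqrt{nT\Lambda})$. It suffices to consider the epochs with $t_j\le2T$, since the last such $t_j$ exceeds $T$. There are at most $T$ of them, and all sums over $j$ below range over these epochs.

\emph{The radii are valid.} Let $p_j(a)=\Pr[d(a)>t_{j-1}]$. The binomial variable $Z=J\hat p_j(a)$ satisfies $\E e^{-Z}\le e^{-Jp_j(a)/2}$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
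\[
p_j(a)\le2\hat p_j(a)+2\Lambda/J.
\]
Conditionally on everything before epoch $j$, \eqref{eq:hoeff} shows that $\hat\mu_j(a)$ is within $\omega_j(a)$ of its mean with probability at least $1-2e^{-\Lambda}$. Assume both statements for all arms and epochs. They fail with probability at most $3/T$, which adds $O(1)$ to the regret.

If $\omega_j(b)=\omega<1$, then $\sqrt n\,\hat p_j(b)\le\omega$ and $\sqrt n\Lambda/J\le\sqrt{n\Lambda/t_j}\le\omega$. Hence $\Pr[d(b)>t_j]\le p_j(b)\le4\omega/\sqrt n$. For an arm $a$ of this class, the mean of $\hat\mu_j(a)$ therefore differs from $\mu(a)$ by at most $\kappa(1)\cdot4\omega/\sqrt n\le12\omega$. Thus $|\hat\mu_j(a)-\mu(a)|\le13\omega_j(a)$. This inequality is trivial when $\omega_j(a)=1$.

\emph{Cost of an epoch.} We apply Lemma~\ref{lem:elim} and use $\omega_{j-1}\le4\omega_j$. The arm $a^\circ$ always survives. Relative to $a^\circ$, a pull of $\hat a_j$ costs at most $104\,\omega_j(a^\circ)$, and a pull in class $\omega$ costs at most $104(\omega+\omega_j(a^\circ))$. The design of class $\omega$ has length $N_\omega\le12n\Lambda/\omega^2$. All values of $\omega_j$ are powers of two that are at least $\sqrt{n\Lambda/t_j}$, so
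\[
\sum_\omega N_\omega\le16t_j,\qquad\sum_\omega\omega N_\omega\le24\sqrt{n\Lambda t_j}\le24\,t_j\omega_j(a^\circ).
\]
Epoch $j$ therefore costs $O(y_j)$, where $y_j=t_j\omega_j(a^\circ)$.

\emph{Summing over epochs.} The number $\omega_{j-1}(a^\circ)/4$ is already a power of two, and rounding at most doubles the other two terms in the definition of $\omega_j$. Hence
\[
y_j\le\tfrac12y_{j-1}+2\sqrt n\,t_j\hat p_j(a^\circ)+2\sqrt{n\Lambda t_j},\qquad y_0=t_0.
\]
Summing and rearranging gives
\[
\sum_jy_j\le t_0+4\sqrt n\sum_jt_j\hat p_j(a^\circ)+4\sum_j\sqrt{n\Lambda t_j}.
\]
The first and last terms are $O(\sqrt{nT\Lambda})$. Every $d\ge0$ satisfies $\sum_jt_j\one\{d>t_{j-1}\}\le4d$, so the middle term has expectation at most $16\sqrt n\,\E[d(a^\circ)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The complement of $\mathcal E$ contributes $O(1)$, so we bound the contribution of $\mathcal E$.

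\emph{The final step.} If $\rho_M\le3$, the remaining rounds cost at most $12T\eps_M\le36\sqrt{nT\Lambda}$. Otherwise $\rho_M^{2n+1}\le\rho_0$. By Lemma~\ref{lem:net}, the best arm of the net $\N$ has gap at most $12/\rho_0$, which amounts to $12\sqrt{nT\Lambda}$ over $T$ rounds. Moreover, in the notation of Lemma~\ref{lem:few},
\[
|\N|\,\Gamma\le\rho_M^{2n}\cdot12\rho_M/\rho_0\le12.
\]
Algorithm~\ref{alg:few} uses only fresh pulls, so that lemma applies conditionally on the phases. In both cases the final step costs $O(\sqrt{nT\Lambda}+\md\sqrt n)$.

\emph{The phases.} By~\eqref{eq:M}, $\sum_m\rho_m^{-1/4}\le\sum_{i\ge0}2^{-(3/2)^i/4}=O(1)$. Put $x_m=\log\rho_m/(8\log n)$. Then $k_m\ge\max\{1,x_m\}$, $x_{m-1}=\frac32x_m$ and $x_M\ge\log2/(8\log n)$. So $O(\log\log n)$ phases have $x_m<1$, and the sum of $k_m^{-1/2}$ over the other phases is bounded by a convergent geometric series. It follows that
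\[
\sum_{m=1}^M\kappa(k_m)\le2M+2\sqrt n\sum_{m=1}^Mk_m^{-1/2}=O(\sqrt n\log\log n).
\]
Lemma~\ref{lem:phase} now gives the bound with $\log\log n$.

\emph{The bound with $\Phi$.} Put $z=\md^{\,2}/(T\Lambda)$, and let $m_0$ be the least $m\ge1$ with $\rho_m\le\sqrt{2+z}$. Then $m_0=O(\Phi(z))$. The first $\min\{m_0,M\}$ phases cost $O(\sqrt{nT\Lambda}+m_0\md\sqrt n)$. If $m_0\ge M$, only the final step remains. If $m_0<M$, every later pull lies in $\A_{m_0+1}$, and these pulls cost at most $12T\eps_{m_0}\le12\sqrt{2nT\Lambda+n\md^{\,2}}$.
\end{proof}

\subsection{Omitted Details in Section~\ref{sec:lower}}\label{app:lower}

Throughout, $n$ is large in terms of $c$.

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
By Bertrand's postulate there is a prime $p\in[\sqrt n/2,\sqrt n]$. Put $r=2c+4$ and $q=r/p$. Since $L\le c\log n$, for large $n$ we have $(L+4)q\le1/6$, $L<p$ and $8LT\le p^r\le n^{c+2}$.

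Let $\F_i$ consist of the $p^r$ polynomials over $\mathbb F_p$ of degree $r$ with leading coefficient $i$. The graph of a polynomial is a set of $p$ points in $\mathbb F_p^2$, and the graphs of two distinct polynomials of degree $r$ share at most $r$ points. For $f\in\F$, let $S_i(f)$ be the graph of $f_i$ with the graphs of $f_1,\dots,f_{i-1}$ removed. Put $v_i(f)=\one_{S_i(f)}/\sqrt p\in\rr^{p^2}\subseteq\rr^n$. These vectors have three properties:
\begin{itemize}[nosep]
\item $v_1(f),\dots,v_L(f)$ have disjoint supports;
\item $1-Lq\le\|v_i(f)\|_2^2\le1$;
\item $0\le\ip{v_l(g),v_i(f)}\le q$, unless $l=i$ and $g_i=f_i$, in which case it lies in $[0,1]$.
\end{itemize}
Define
\[
a_g=\sum_l2^{-l}v_l(g),\qquad\theta_f=-\sum_i2^i\eps_iv_i(f),\qquad h_i(g,f)=2^i\eps_i\ip{a_g,v_i(f)}.
\]
The vector $a_g$ determines each set $S_l(g)$, which has more than $r$ points and so determines $g_l$. The arms are thus distinct. Part (a) follows from $\|a_g\|_2\le1$ and $\sum_i2^i\eps_i\le4\eps_1$.

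Let $g$ have depth $j\le L$. For $l<j$ we have $v_l(g)=v_l(f)$, which is orthogonal to $v_i(f)$ for $i\ge j$. Hence, for $i\ge j$,
\[
h_i(g,f)=\eps_i\sum_{l\ge j}2^{i-l}\ip{v_l(g),v_i(f)}\le2q\,2^{i-j}\eps_i+\eps_i\one\{g_i=f_i\}.
\]
This proves (b). For $i<j$ we have $h_i(g,f)=\eps_i\|v_i(f)\|_2^2=h_i(f,f)$. Since $\sum_{i\ge j}2^{i-j}\eps_i\le2\eps_j$ and $\sum_{i>j}\eps_i\le\eps_j/3$, we obtain (c):
\[
\ip{a_g-a_f,\theta_f}\ge h_j(f,f)-\sum_{i\ge j}h_i(g,f)\ge\eps_j\big(1-Lq-4q-\tfrac13\big)\ge\eps_j/2.\qedhere
\]
\end{proof}

\paragraph{Common setup.} In both lower bounds, $f$ is uniform on $\F$, $\theta^\star=\theta_f$, and $X=\sum_{t\le T}\Delta(a_t)$. Probabilities and expectations include the choice of $f$. Call $g$ a \emph{$k$-hit} if $g_i=f_i$ for some $i\ge k$. Any other arm has depth at most $k$. Since $|\F_i|\ge8LT$, a union bound gives the following fact.
\begin{equation}\label{eq:blind}
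\text{A list of at most $T$ arms independent of $(f_k,\dots,f_L)$ has a $k$-hit with probability at most $\tfrac18$.}
\end{equation}
Given $W\ge1$, put $D_0=0$ and $D_k=\lfloor W/\eps_k\rfloor$, and suppose that $D_L\le T$. Let $G_k$ be the event that no $k$-hit is played in the first $D_k$ rounds. We have $D_k-D_{k-1}\ge W/(2\eps_k)$. On $G_k$, each round in $(D_{k-1},D_k]$ costs at least $\eps_k/2$ by (c). These intervals are disjoint, so
\begin{equation}\label{eq:windows}
\E X\ge\frac W4\sum_{k=1}^L\Pr[G_k].
\end{equation}

\begin{lemma}\label{lem:phi}
For large $T$, $z\ge0$ and $1\le y\le\log^2T$, we have $\Phi(z)=O(\Phi(yz))$.
\end{lemma}
\begin{proof}
If $z\ge y$, then $\log(2+yz)\le2\log(2+z)$, so $\Phi(z)\le\Phi(yz)+\log2\le2\Phi(yz)$. Otherwise $yz\le\log^4T$, so $\Phi(yz)=\Omega(\log\log T)$, while $\Phi(z)=O(\log\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
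\emph{Parameters.} Let $z=\md^{\,2}/T\ge1$. Let $L$ be the largest integer in $[1,\log\log T]$ with
\begin{equation}\label{eq:L}
(2^{11}Lz)^{2^{L-1}}\le2^8Lq\md.
\end{equation}
The value $1$ qualifies, since $8\md/T\le8/\sqrt n\le q$. We claim that $L=\Omega(\Phi(z))$. This is clear if $L+1>\log\log T$. Otherwise \eqref{eq:L} fails for $L+1$. As $2^{11}(L+1)\le\log T$ and $q\md\ge\sqrt{T/n}\ge T^{1/4}$, we get $(z\log T)^{2^L}\ge T^{1/4}$. Hence $\Phi(z\log T)\le\log(2+2^{L+2})$, and Lemma~\ref{lem:phi} gives the claim.

Set
\[
R=\frac{L\md}q,\qquad\eta=\frac1{2^{12}q^2R},\qquad\eps_k=\eta\,(2^{11}Lz)^{2^{L-k}},\qquad W=\frac{\md}{2q}.
\]
Then $\eps_1\le1/16$ by~\eqref{eq:L}. For $k<L$ we have $\eps_{k+1}\le\eps_k/4$ and $\eps_{k+1}^2=\eta\eps_k$. Also $D_L\le W/\eps_L=T$. We use the arms of Lemma~\ref{lem:tree}. Since $\log K\le(c+2)L\log n$, we have $\Lambda\le\log^2T$. It remains to show that $\E X\ge R/16$, and for this we may assume $\E X\le R/8$.

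\emph{Instances.} Put $\gamma_j=2q\eps_j\le1/4$. An arm of depth $j\le L$ has the law
\begin{equation}\label{eq:law}
\Pr[\ell=\pm1,\ d=D_j]=\frac{\gamma_j\mp h_j}2,\qquad
\Pr[\ell=\pm1,\ d=0]=\frac{1-\gamma_j\mp\sum_{i\ne j}h_i}2.
\end{equation}
By (a) and (b) these are probabilities, and the two with $d=0$ are at least $1/4$. The mean loss is $-\sum_ih_i$, and the mean delay is $\gamma_jD_j\le\md$. The arm $a_f$ has no delay, and has a $\pm1$ loss with the correct mean.

\emph{A reference environment.} Fix $k$. In the reference environment, every arm follows~\eqref{eq:law} with $j=\min\{\text{depth},k\}$ and with $h_i$ replaced by $0$ for all $i\ge k$. This environment depends only on $f_1,\dots,f_{k-1}$.

In either environment, observe the algorithm for at most $D_k$ rounds, as follows. If it chooses a $k$-hit, stop before the pull, and say that the event $H$ occurs. Otherwise charge $\eps_j$, where $j\le k$ is the depth of the chosen arm, and stop before the pull if the total charge now exceeds $R$. By~\eqref{eq:blind}, $H$ has probability at most $1/8$ in the reference environment.

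\emph{Comparing the environments.} Fix $f$. For each pull made before stopping, record $(\ell,d)$, but erase $\ell$ if $d=D_k$. An erased loss arrives after round $D_k$. So the records and the internal randomness of the algorithm determine its choices, and hence determine $H$.

Consider an arm of depth $j$ that is not a $k$-hit. The two laws of its record differ only on the two outcomes with $d=0$, on each by $\delta/2$, where by (b)
\[
\delta=\sum_{i\ge k,\ i>j}h_i\le2q\sum_{i>j}2^{i-j}\eps_i\le8q\eps_{j+1}\qquad(\eps_{L+1}=0).
\]
Their Kullback--Leibler divergence is at most their $\chi^2$ divergence, which is at most $2\delta^2\le128q^2\eta\,\eps_j$. The recorded pulls have total charge at most $R$. By the chain rule, the divergence between the two stopped experiments is at most $128q^2\eta R=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Averaging over $f$ gives $\Pr[H]\le1/4$ in the true environment.

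\emph{Conclusion.} If neither $G_k$ nor $H$ occurs, then the experiment stopped because the charge exceeded $R$. In that case $X>R/2$ by (c), which has probability at most $1/4$ by Markov's inequality. So $\Pr[G_k]\ge1/2$ for every $k$, and~\eqref{eq:windows} gives $\E X\ge LW/8=R/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Apply Theorem~\ref{thm:lower} with an integer $c\ge\max\{2,2C\}$, $T=n^c$ and $\md=\sqrt T\,e^{\sqrt{\log n}}$. Then $\Phi(\md^{\,2}/T)=\Omega(\log\log n)$, whereas $C(\sqrt{nT}+n^C)\log^C(KT)=o(\md\sqrt n)$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:adv}}\label{app:adv}

\begin{proof}[Proof of Theorem~\ref{thm:advupper}]
Assume $2n\le T$, since otherwise the bound is trivial. The pulls of a slot always mean its pulls in the current phase.

\emph{Accuracy.} At the start of a phase, draw for each slot the i.i.d.\ sequence of losses that it will use. For $s\ge J_m$, Hoeffding's inequality shows that the average of the first $s$ losses of slot $i$ is within $\eps_m/\sqrt{2n}$ of $\mu(b_i)$, except with probability $2T^{-4}$. With probability at least $1-2/T$, this holds for all $m\le T$, all slots and all $J_m\le s\le T$. Assume this event. It covers every closing time that the adversary can bring about.

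If slot $i$ closes while $k$ slots are open, then $y_i$ differs from the average of all its losses so far by at most $\gamma_k$. Each value of $k$ occurs once in a completed phase, and $\sum_{k\le2n}\gamma_k^2\le2\eps_m^2$. Hence
\[
\Big(\sum_i(y_i-\mu(b_i))^2\Big)^{1/2}\le(1+\sqrt2)\eps_m\le3\eps_m.
\]
Since $\|u(a)\|_2\le1$, the radii $3\eps_m$ are valid. By Lemma~\ref{lem:elim}, $a^\star$ always survives, and all gaps in $\A_m$ are at most $24\eps_m$.

\emph{Phase length.} Let $s_1\ge\dots\ge s_{2n}$ be the numbers of pulls of the slots in phase $m$, up to round $T$. Suppose that $s_k>J_m$. At the start of sweep $s_k$, some number $k'\ge k$ of slots were open, and each had more than $\gamma_{k'}(s_k-1)$ pending pulls. Since $k\gamma_k$ increases with $k$, this gives $k\gamma_k(s_k-1)\le\sigma$. The length of the phase is therefore at most
\[
2nJ_m+\sum_{k=1}^{2n}\frac\sigma{k\gamma_k}
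=2nJ_m+\frac{\sigma(2n)^{1/4}}{\eps_m}\sum_{k=1}^{2n}k^{-3/4}
\le2nJ_m+\frac{4\sigma\sqrt{2n}}{\eps_m}.
\]

\emph{Regret.} Phase $m$ costs $O(n^2\log T/\eps_m+\sigma\sqrt n)$. Put $\bar\eps=\max\{n\sqrt{\log T/T},\ \sigma\sqrt n/T\}$. Summing over the phases with $\eps_m\ge\bar\eps$ gives the stated bound. All other rounds together cost at most $24T\bar\eps$, which is within the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:advlower}]
Use Lemma~\ref{lem:tree} and the common setup of Appendix~\ref{app:lower}, with
\[
L=1+\Big\lfloor\log_4\frac T{\sigma\sqrt n}\Big\rfloor,\qquad\eps_k=4^{-k-1},\qquad W=\frac\sigma{2^{12}q}.
\]
For large $n$ we have $L\le\log T$, $W\ge1$ and $D_L\le T$. It suffices to show that $\E X\ge LW/8$, and for this we may assume $\E X\le LW$.

\emph{The adversary.} All losses are $\pm1$ with the correct means. Pulls after round $D_L$ have no delay. A pull of $g$ in a round $t\in(D_{k-1},D_k]$ has \emph{class} $j=\min\{\text{depth},k\}$. For $j\le i\le L$ put
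\[
\gamma_{ji}=2q\,2^{i-j}\eps_i=2q\,2^{-(i-j)}\eps_j,\qquad\tilde h_i=h_i\one\{g_i\ne f_i\}.
\]
If $g_i\ne f_i$, then the depth lies between $j$ and $i$. So (b) gives $\tilde h_i\le\gamma_{ji}$. The adversary gives the pull at most one \emph{tag} $i\in\{j,\dots,L\}$, according to the joint law
\[
\Pr[\ell=\pm1,\ \text{tag }i]=\frac{\gamma_{ji}\mp\tilde h_i}2,\qquad
\Pr[\ell=\pm1,\ \text{no tag}]=\frac{1-\sum_{i\ge j}\gamma_{ji}\mp\big(\sum_ih_i-\sum_{i\ge j}\tilde h_i\big)}2.
\]
These are probabilities, and the loss has the correct marginal. The tag can therefore be drawn after the loss is seen.

A pull of class $j$ with tag $i$ has \emph{type} $(j,i)$. It is withheld until the end of round $D_i$ if it is made by that round and is among the first $\lfloor\frac\sigma9(2/3)^{i-j}\rfloor$ pulls of its type. Every other pull has no delay. At the start of a round in $(D_{k-1},D_k]$, each pending pull has a type with $j\le k\le i$. The number of pending pulls is thus at most $\frac\sigma9\sum_{j\le k\le i}(2/3)^{i-j}\le\sigma$.

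\emph{The quotas rarely run out.} Let $N_j$ be the number of pulls of class $j$. The expected number of pulls of type $(j,i)$ is $\gamma_{ji}\E N_j$. By Markov's inequality, their number exceeds the quota with probability at most $\frac{18q}\sigma(3/4)^{i-j}\eps_j\E N_j$. Let $O_k$ be the event that this happens for some type with $j\le k\le i$.

A pull whose class $j$ equals its depth costs at least $\eps_j/2$. Every other pull of class $j$ lies in $(D_{j-1},D_j]$. Hence $\sum_j\eps_jN_j\le2X+LW$. Each type $(j,i)$ contributes to $i-j+1$ of the events $O_k$, and $\sum_{l\ge0}(l+1)(3/4)^l=16$. Therefore
\[
\sum_k\Pr[O_k]\le\frac{288q}\sigma\sum_j\eps_j\E N_j\le\frac{864qLW}\sigma\le\frac L4.
\]

\emph{Nothing leaks otherwise.} Fix $k$. Define a reference environment for the first $D_k$ rounds by two changes: replace $h_i$ and $\tilde h_i$ by $0$ for $i\ge k$, and withhold every pull whose tag is at least $k$. Classes in these rounds are at most $k$, so this environment depends only on $f_1,\dots,f_{k-1}$.

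If an arm is not a $k$-hit, then $\tilde h_i=h_i$ for all $i\ge k$, so these terms cancel in the untagged probabilities. For such an arm, consider the pair consisting of the tag and the loss, with the loss erased when the tag is at least $k$. This pair has the same law in the two environments. Outside $O_k$, the true adversary also reveals no erased loss before the choice in round $D_k$ is made. We can thus couple the two runs so that, outside $O_k$, they choose the same arms up to and including the first $k$-hit or round $D_k$, whichever comes first.

By~\eqref{eq:blind}, $\Pr[G_k]\ge7/8-\Pr[O_k]$. Hence $\sum_k\Pr[G_k]\ge L/2$, and~\eqref{eq:windows} gives $\E X\ge LW/8$.
\end{proof}

\end{document}
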